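# MAP thresholding for exponential power and Student noise: exact shape and exact minimax efficiency on sparse classes

Claude

*Autonomous unpublished manuscript*

Antoniadis, Leporini and Pesquet showed that Maximum A Posteriori (MAP) estimation with an exponential power prior of exponent at most one gives thresholding rules under lighter-tailed exponential power noise, and double thresholding rules under Cauchy noise. They left the minimax behavior of these rules open. We first prove that, whenever the score of a symmetric noise is concave on a log-log scale, the magnitudes retained by the rule form a single interval. We give necessary and sufficient conditions for this interval to be nonempty and for each threshold to exist. We then find the exact asymptotic minimax risk, in $\ell_r$ loss, over sparse bounded $\ell_p$ balls with $p<r$, when the i.i.d. noise law and the ball are known. For exponential power noise of any shape, a suitably tuned MAP rule is asymptotically minimax. For Student noise with $\nu>p$ degrees of freedom, this holds if and only if $r\ge\nu$. When $r<\nu$, we give a minimax rule and the exact factor lost by MAP estimation. When $r>\nu$, every nondecreasing coordinatewise rule loses a factor of at least $r/\nu$.

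*Key Words and Phrases:* wavelets, MAP, double thresholding, heavy tails, Cauchy distribution, sparsity, exact minimax constants.

## 1 Introduction

Wavelet denoising reduces, at each resolution level, to the estimation of a sparse vector $\theta$ from coefficients
$$y_i=\theta_i+\xi_i,\qquad i=1,\dots,n. \tag{1}$$
Under Gaussian noise, thresholding has two justifications. It arises as a posterior mode, or penalized least squares estimate (MOULIN and LIU, 1999, NIKOLOVA, 2000, ANTONIADIS and FAN, 2001; see GAGNEUX *et al.*, 2025, for a recent treatment of nonconvex penalties). It also attains the asymptotic minimax risk over sparse $\ell_p$ balls, including the constant (DONOHO *et al.*, 1992, DONOHO and JOHNSTONE, 1994).

ANTONIADIS, LEPORINI and PESQUET (2002), hereafter ALP, extended the first justification to non-Gaussian noise. Their prior is an Exponential Power Distribution (EPD) with exponent $\beta\le1$. For EPD noise with exponent $\bar\beta>\beta$, they proved that the MAP estimate is a thresholding rule. They found its threshold when $\bar\beta\le1$, $\bar\beta=2$ or $\beta=1$. For Cauchy noise, they proved that the estimate vanishes at small and at large observations, a behavior which they related to the rules of KRIM and SCHICK (1999). Except for $\beta=1$, this result does not say whether the estimate is ever nonzero, or whether it can vanish again between the two thresholds. ALP proposed the minimax analysis of their estimators as a subject for further work.

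There is a substantial risk theory for other estimators. AVERKAMP and HOUDRÉ (2003, 2005) studied soft thresholding under non-Gaussian noise. PENSKY (2006) obtained rates for Bayesian shrinkage rules, and CAI and ZHOU (2009) treated heavy-tailed regression errors through local medians. Two papers are closest to our setting, and both use quadratic loss. For $k$-sparse vectors, COMMINGES *et al.* (2021) obtained, adaptively, the optimal order $k(n/k)^{2/\nu}$ under polynomial tails of index $\nu>2$, and $k\log^{2/\bar\beta}(en/k)$ under EPD-type tails. NEUMANN and LEUCHT (2025) obtained the optimal order on $\ell_1$ balls for tail index 4. These two results hold up to constants and concern the worst noise law in a class. Neither covers Cauchy noise.

This paper strengthens the two propositions of ALP in two ways. Section 2 replaces them by one statement with necessary and sufficient conditions, valid for a class of noise laws that includes the EPD and Student families. Section 3 determines the exact asymptotic minimax risk for each law in these two families, together with the exact efficiency of the best MAP rule. For Student noise with $\nu$ degrees of freedom, $\ell_r$ loss and $p<\min(r,\nu)$, in the sparse regime A4 below, we obtain
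$$\frac{\text{best maximal risk of a MAP rule with EPD prior, }\beta\le1}{\text{minimax risk}}\longrightarrow
\begin{cases}1,& r\ge\nu,\\[2pt] \dbinom{s/\gamma}{s}^{\gamma}>1,& r<\nu,\end{cases}$$
where $s=\max(r,1)$ and $\gamma=(r-p)/(\nu-p)$. In particular, for $p<1$, double thresholding under Cauchy noise is asymptotically minimax for both losses used in the simulations of ALP, namely $r=1$ and $r=2$.

Like ALP, we work at one resolution level with i.i.d. noise coefficients. The noise law is known and its scale is normalized to one. Hyperparameters may depend on the parameter set, and we make no claim about adaptation.

## 2 The set of coefficients retained by a MAP rule

Let the noise have density $\varphi\propto e^{-L}$, and let $\rho$ be the penalty associated with the prior. The EPD prior corresponds to $\rho(\omega)=\lambda|\omega|^\beta$ with $\lambda>0$. The MAP criterion is
$$\mathcal F_y(\omega)=L(y-\omega)+\rho(\omega).$$
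A positive function $F$ on $(0,\infty)$ is called *geometrically concave* (resp. *convex*) if $u\mapsto\log F(e^u)$ is concave (resp. convex). We use the following assumptions.

**A1.** $L$ and $\rho$ are even and vanish at 0. For $x>0$, $L(x)=\int_0^x\psi$, where the score $\psi$ is positive and continuous on $(0,\infty)$. On $(0,\infty)$, $\rho$ is positive, continuous and nondecreasing.

**A2.** $\psi$ is geometrically concave.

**A3.** $\rho$ is geometrically convex.

For a smooth score, A2 says that $x\psi'(x)/\psi(x)$ is nonincreasing. It holds for the EPD score $x^{\bar\beta-1}$, the Student score $x/(1+x^2)$, the generalized Cauchy score $x^{b-1}/(1+x^b)$, the logistic score $\tanh(x/2)$ and the Huber score $\min(x,1)$, and for their multiples. Assumption A3 holds for every finite sum $\sum\lambda_j\omega^{\beta_j}$ with $\lambda_j>0$ and $\beta_j\ge0$.

Under A1, $\mathcal F_y$ is lower semicontinuous, and for $y\ge0$ its minimizers exist and lie in $[0,y]$. Let $\delta(y)$ be the smallest minimizer, and extend $\delta$ as an odd function. Put $D(x,\omega)=L(x+\omega)-L(x)$ and
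$$\mathcal A=\{y>0:\delta(y)\ne0\},\qquad m(\omega)=\sup_{x>0}D(x,\omega),\qquad \mathcal B=\{\omega>0:m(\omega)>\rho(\omega)\}.$$
We study the retained set $\mathcal A$ through the modulus of continuity $m$ of $L$.

**LEMMA 1.** *Assume A1, and let $\psi$ be quasi-concave. Then $\mathcal A$ and $\mathcal B$ are open, one is empty if and only if the other is, and $\mathcal A$ has at most as many connected components as $\mathcal B$.*

PROOF. Consider the open set $U=\{(x,\omega)\in(0,\infty)^2:D(x,\omega)>\rho(\omega)\}$. We have $y\in\mathcal A$ if and only if $\mathcal F_y(\omega)<\mathcal F_y(0)$ for some $\omega\in(0,y]$, and by continuity we may take $\omega<y$. Hence $\mathcal A$ and $\mathcal B$ are the images of $U$ under the open maps $(x,\omega)\mapsto x+\omega$ and $(x,\omega)\mapsto\omega$. This proves the first two assertions.

Each section $\{x:(x,\omega)\in U\}$ is an interval. Otherwise, the mean value theorem would give $x<x'$ with $\psi(x+\omega)<\psi(x)$ and $\psi(x')<\psi(x'+\omega)$, so that
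$$\min\{\psi(x+\omega),\psi(x')\}<\min\{\psi(x),\psi(x'+\omega)\}.$$
This contradicts quasi-concavity, because $x+\omega$ and $x'$ both lie between $x$ and $x'+\omega$.

The projection $U\to\mathcal B$ is therefore open with connected fibres. Consequently the preimage of each component of $\mathcal B$ is connected, and so is the image of that preimage in $\mathcal A$. These images cover $\mathcal A$. □

The next proof uses the theorem of PRÉKOPA (1973): integrating a log-concave function on $\mathbb R^2$ in one variable gives a log-concave function of the other.

**LEMMA 2.** *Under A1 and A2, either $m\equiv\infty$, or $m$ is finite and geometrically concave.*

PROOF. Since $m$ is nondecreasing and subadditive, it is finite everywhere or nowhere. Suppose it is finite. The sets $I_v=\{x>0:\psi(x)>v\}$, $v\ge0$, are nested open intervals. Put $\mu(\omega,v)=\min(\omega,|I_v|)$. We claim that
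$$m(\omega)=\int_0^\infty\mu(\omega,v)\,dv. \tag{2}$$
For an interval $J\subset(0,\infty)$ of length $\omega$, the quantity $\int_J\psi=\int_0^\infty|J\cap I_v|\,dv$ is at most the right side. Conversely, let $0=v_0<\dots<v_k$. By nesting, we can choose $J$ of length $\omega$ containing those $I_{v_j}$ of length at most $\omega$ and contained in the others. Then $\int_J\psi\ge\sum_{j\ge1}(v_j-v_{j-1})\mu(\omega,v_j)$. The supremum of these lower sums gives (2).

Now take two points $(\omega_i,v_i)\in(0,\infty)^2$, $i=0,1$, with $\mu_i=\mu(\omega_i,v_i)>0$, and let $0<t<1$. Choose intervals $(x_i,x_i+\mu_i)\subset I_{v_i}$. By A2,
$$\big(x_0^{1-t}x_1^t,\ (x_0+\mu_0)^{1-t}(x_1+\mu_1)^t\big)\subset I_{v_0^{1-t}v_1^t}.$$
By Hölder's inequality, the interval on the left has length at least $\mu_0^{1-t}\mu_1^t$. Also $\omega_0^{1-t}\omega_1^t\ge\mu_0^{1-t}\mu_1^t$. Thus $(u,z)\mapsto\mu(e^u,e^z)e^z$ is log-concave. By (2), its integral in $z$ is $m(e^u)$, and Prékopa's theorem applies. □

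**PROPOSITION 1.** *Assume A1–A3.*

*(i) If $m\le\rho$ on $(0,\infty)$, then $\delta\equiv0$. Otherwise there are $0\le\chi_L<\chi_U\le\infty$ such that*
$$\delta(y)\ne0\iff\chi_L<|y|<\chi_U .$$

*(ii) Let $\rho(\omega)=\lambda|\omega|^\beta$ with $0<\beta\le1$, and suppose $\delta\not\equiv0$. Then*
$$\chi_L>0\iff\psi(x)=o(x^{\beta-1})\ \text{ as }x\to0^+,$$
$$\chi_U<\infty\iff\psi(x)=o(x^{\beta-1})\ \text{ as }x\to\infty .$$

PROOF. By Lemma 2 and A3, either $m\equiv\infty$ or $m/\rho$ is geometrically concave. In both cases $\mathcal B$ is an interval, possibly empty. Since A2 implies quasi-concavity, (i) follows from Lemma 1.

For (ii), let $q(x)=x^{1-\beta}\psi(x)/\beta$. This function is geometrically concave. It therefore has limits $q_0,q_\infty\in[0,\infty]$ at 0 and at $\infty$, and a nonzero limit equals $\sup q$. Subadditivity of $x^\beta$ gives
$$L(y)-L(y-\omega)\le\omega^\beta\sup_{(y-\omega,\,y)}q,\qquad 0<\omega\le y. \tag{3}$$
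As $\delta\not\equiv0$, (3) forces $\sup q>\lambda$.

If $q_0>0$, then $L(y)/y^\beta\to q_0>\lambda$ as $y\to0$. So $\mathcal F_y(y)<\mathcal F_y(0)$ for small $y$, and $\chi_L=0$. In the same way, $q_\infty>0$ gives $\chi_U=\infty$.

If $q_0=0$, (3) shows that $\delta$ vanishes near 0. If $q_\infty=0$ and $y$ is large, (3) gives $\mathcal F_y(\omega)\ge\mathcal F_y(0)$ for $\omega\le y/2$. The same inequality holds for $\omega>y/2$, because $L(y)=o(y^\beta)$. Hence $\chi_U<\infty$. □

Assumption A2 cannot be replaced by monotonicity of the score. For $L(x)=\sqrt x\,(1+\frac1{10}\sin\log x)$, the score is positive and decreasing. With $\rho(\omega)=\sqrt{|\omega|}$, the criterion is concave on $[0,y]$, so $\mathcal A=\{y:\sin\log y>0\}$ has infinitely many components.

From now on, except in Corollary 2, $\rho(\omega)=\lambda|\omega|^\beta$ with $0<\beta\le1$.

### 2.1 EPD noise

For EPD noise, homogeneity gives the threshold in every case considered by ALP.

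**COROLLARY 1.** *Let $L(x)=|x|^{\bar\beta}$ with $\bar\beta>\beta$. Then $\mathcal A=(\chi,\infty)$, where*
$$\chi=(\lambda/\kappa)^{1/(\bar\beta-\beta)},\qquad \kappa=\sup_{0<t\le1}\frac{1-(1-t)^{\bar\beta}}{t^\beta},$$
*and $|y-\delta(y)|\le\chi$ for all $y$. If $\beta<1<\bar\beta$, the supremum is attained only at the unique root $t_0\in(0,1)$ of*
$$\bar\beta t(1-t)^{\bar\beta-1}=\beta\{1-(1-t)^{\bar\beta}\},$$
*and $\delta(y)\to t_0\chi$ as $y\downarrow\chi$.*

PROOF. The inequality $\mathcal F_y(ty)<\mathcal F_y(0)$ reads $y^{\bar\beta-\beta}\{1-(1-t)^{\bar\beta}\}>\lambda t^\beta$. This identifies $\mathcal A$.

Suppose that $x=y-\delta(y)$ belongs to $\mathcal A$. Subadditivity of $\rho$ then gives
$$\mathcal F_y(\delta(y)+\delta(x))\le\mathcal F_x(\delta(x))+\rho(\delta(y))<L(x)+\rho(\delta(y))=\mathcal F_y(\delta(y)),$$
which is impossible. Hence $x\le\chi$.

Let $\beta<1<\bar\beta$. The function
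$$\frac{1-(1-t)^{\bar\beta}}{\bar\beta t(1-t)^{\bar\beta-1}}=\int_0^1\Big(\frac{1-ut}{1-t}\Big)^{\bar\beta-1}du$$
increases strictly from 1 to $\infty$ on $(0,1)$. The ratio defining $\kappa$ increases while this function is below $1/\beta$, and decreases afterwards. So $t_0$ is unique, and the minimizers of $\mathcal F_\chi$ are 0 and $t_0\chi$. Every limit point of $\delta(y)$ as $y\downarrow\chi$ is one of these. The value 0 is excluded because $\lambda\delta(y)^\beta\le\bar\beta y^{\bar\beta-1}\delta(y)$ and $\delta(y)>0$. □

### 2.2 Student and Cauchy noise

Let $L(x)=\frac{\nu+1}2\log(1+x^2)$ with $\nu>0$. Up to scale, this is the Student law with $\nu$ degrees of freedom. The Cauchy law is the case $\nu=1$.

**PROPOSITION 2.** *Put $\lambda_*=(\nu+1)\sup_{z>0}z\,(2\sinh z)^{-\beta}$.*

*(i) If $\lambda\ge\lambda_*$, then $\delta\equiv0$. If $\lambda<\lambda_*$, then $\mathcal A=(\chi_L,\chi_U)$ with $0<\chi_L<\chi_U<\infty$, and $|y-\delta(y)|\le1$ on $\mathcal A$.*

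*(ii) For all $0<t<t'<\infty$, there are $\lambda>0$ and $\beta\in(0,1)$ for which*
$$t\le\chi_L<t+1,\qquad t'<\chi_U\le t'+1 .$$

PROOF. The derivative $\partial_xD(x,\omega)$ has the sign of $1-x(x+\omega)$. Write $\omega=2\sinh z$. The maximum of $D(\cdot,\omega)$ is then attained at $x=e^{-z}$, where $x+\omega=e^z$, and so
$$m(2\sinh z)=(\nu+1)z.$$
Proposition 1 now gives all of (i) except the last bound. That bound holds because $\mathcal F_y''(\omega)<0$ for $0<\omega<y-1$, so no such $\omega$ is a minimizer.

For (ii), note that $\omega m'(\omega)/m(\omega)=(\tanh z)/z$ decreases strictly from 1 to 0. Choose $\lambda$ and $\beta$ so that $\rho=m$ at $t$ and at $t'$. Then $0<\beta<1$ and $\mathcal B=(t,t')$. If $y\in\mathcal A$, then $\delta(y)\in\mathcal B$, so $t<y<t'+1$. Conversely, if $\omega=2\sinh z\in\mathcal B$, then $\omega+e^{-z}\in\mathcal A$. Letting $\omega$ tend to $t$ and to $t'$ completes the proof. □

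We denote the rule in (ii) by $\delta_{t,t'}$. For $\nu=\beta=1$ we have $\lambda_*=1$, which is the nondegeneracy condition in Corollary 3 of ALP.

## 3 Minimax behavior of the MAP rules

Fix $0\le p<r<\infty$, with the convention $|x|^0=\mathbb 1_{\{x\ne0\}}$. In model (1), consider
$$\Theta=\Big\{\theta\in\mathbb R^n:\ \frac1n\sum_i|\theta_i|^p\le\epsilon,\ \ \max_i|\theta_i|\le M\Big\},\qquad R(\hat\theta)=\sup_{\theta\in\Theta}\frac1n\sum_iE|\hat\theta_i-\theta_i|^r .$$
Let $R^*$ be the infimum of $R(\hat\theta)$ over all estimators, which may use the whole sample and may be randomized. For a scalar rule $d$, $R(d)$ is the maximal risk when $d$ is applied to every coordinate. Let $R^{\rm MAP}$ be the infimum of $R(\delta)$ over $\lambda>0$ and $\beta\in(0,1]$.

Put $S(t)=P(|\xi|>t)$. We suppose that $t^pS(t)\to0$, which for Student noise means $p<\nu$. For small $\epsilon$, let $T$ be the largest solution of
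$$T^pS(T)=\epsilon .$$
The parameters $\epsilon$ and $M<\infty$ depend on $n$, and all limits are taken as $n\to\infty$ under the following assumption.

**A4.** $\epsilon\to0$, $\ nS(T)\to\infty$, $\ M/T\to\infty$ and $M^p\le n\epsilon$.

The first condition expresses sparsity and gives $T\to\infty$. The second says that $\Theta$ allows many coefficients of size $T$. For $p>0$, the ordinary $\ell_p$ ball is the case $M^p=n\epsilon$, and the third condition then follows from the second.

Our lower bounds use independent priors, following the approach of DONOHO and JOHNSTONE (1994). For heavy tails the prior must be spread over many magnitudes, in proportion to the noise density. Define, for $w\ge0$,
$$\Phi(w)=\min_{0\le a\le1}\{a^r+w(1-a)^r\}.$$
This equals $\min(1,w)$ for $r\le1$ and $(1+w^{-1/(r-1)})^{1-r}$ for $r>1$. It is continuous and nondecreasing, with $\Phi(w)\sim w$ at 0 and $\Phi(w)\to1$ at $\infty$.

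**LEMMA 3.** *Assume A4. Let $g=g_n\ge0$ be even and vanish outside $[-B,B]$, with $G=\int g\to0$. Suppose that either*

*(a) $B=O(T)$ and $\limsup\epsilon^{-1}\int|x|^pg(x)\,dx<1$, or*

*(b) $\limsup B/M<1$ and $\int|x|^pg(x)\,dx=o(\epsilon)$.*

*Put $h=\sqrt T$ and $g_h(y)=\inf_{|x|\le h}g(y-x)$. Then*
$$R^*\ge(1-o(1))\,2\int_h^\infty(y-h)^r\,\Phi\Big(\frac{g_h(y)}{\varphi(y)}\Big)\varphi(y)\,dy .$$

PROOF. Draw the $\theta_i$ independently, with mass $1-G$ at 0 and density $g$ elsewhere. Let
$$E_i=\Big\{\sum_{j\ne i}|\theta_j|^p\le n\epsilon-B^p\Big\}.$$
For large $n$, $E_i$ implies $\theta\in\Theta$.

We first check that $P(E_i)\to1$. In case (a), $B^p/(n\epsilon)=O(1/(nS(T)))\to0$. The sum has variance at most $n\epsilon B^p$, so Chebyshev's inequality applies. In case (b), $n\epsilon-B^p$ is at least a fixed positive multiple of $n\epsilon$. This follows from $M^p\le n\epsilon$ if $p>0$, and from $n\epsilon\to\infty$ if $p=0$. Markov's inequality then applies.

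For any estimator, $R(\hat\theta)\ge n^{-1}\sum_iE[|\hat\theta_i-\theta_i|^r\mathbb 1_{E_i}]$. Condition on $(\theta_j,y_j)_{j\ne i}$ and on the randomization. These variables determine $E_i$ and are independent of $(\theta_i,y_i)$. Then $\hat\theta_i$ becomes a function $d(y_i)$, with conditional risk
$$\int\Big\{(1-G)\varphi(y)|d(y)|^r+\int g(y-x)|y-x-d(y)|^r\varphi(x)\,dx\Big\}dy .$$
For $y>h$, restrict the inner integral to $|x|\le h$. The expression in braces is at least
$$(1-G)(1-S(h))\big\{\varphi(y)|d(y)|^r+g_h(y)\,(y-h-d(y))_+^r\big\}. \tag{4}$$
Minimizing over $d(y)$, and treating $y<-h$ symmetrically, gives the result. □

**LEMMA 4.** *Suppose $E|\xi|^r<\infty$. Let $t$ and $h$ be sequences with $h\to\infty$ and $h=o(t)$. Let $d=d_n$ be a possibly randomized rule with $d(y)$ between 0 and $y$. Suppose that, for a nondecreasing function $H=H_n$,*
$$E|d(y)|^r\le H(|y|)\ \text{ for all }y,\qquad E|y-d(y)|^r\le t^{r-p}|y|^p\ \text{ for }|y|\le2M .$$
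*Then $R(d)\le(1+o(1))\{\epsilon t^{r-p}+EH(|\xi|+h)\}$.*

PROOF. Fix $\eta>0$, and choose $C_\eta$ such that $|a+b|^r\le(1+\eta)|a|^r+C_\eta|b|^r$ for all real $a,b$. A coordinate with $|\theta_i|\le h$ has risk at most
$$(1+\eta)EH(|\xi|+h)+C_\eta h^{r-p}|\theta_i|^p .$$
Now let $h<|\theta_i|\le M$. If $|y_i|>2M$, the loss is at most $\max(|\theta_i|,|\xi_i|)^r=|\xi_i|^r$. Otherwise, write $d(y_i)-\theta_i=(d(y_i)-y_i)+\xi_i$. The risk of this coordinate is therefore at most
$$(1+\eta)\,t^{r-p}|\theta_i|^pE(1+|\xi|/h)^p+(1+C_\eta)E|\xi|^r=(1+\eta+o(1))\,t^{r-p}|\theta_i|^p,$$
uniformly in $\theta_i$. Average over the coordinates and let $\eta\to0$. □

### 3.1 Student and Cauchy noise

For the noise of Section 2.2, there is a constant $c>0$ such that
$$2\varphi(x)\sim c\nu x^{-\nu-1},\qquad S(x)\sim cx^{-\nu}\qquad(x\to\infty). \tag{5}$$
For Cauchy noise, $c=2/\pi$. By (5), $\epsilon\sim cT^{p-\nu}$. We write $\Lambda(dx)=\nu x^{-\nu-1}dx$ on $(0,\infty)$. We begin with the case in which the $r$-th moment of the noise is infinite.

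**PROPOSITION 3.** *Assume A4 and $p<\nu\le r$. Put*
$$V=\frac{c\nu}{r-\nu}M^{r-\nu}\ \text{ if }r>\nu,\qquad V=c\nu\log(M/T)\ \text{ if }r=\nu .$$

*(i) With $t'=M(1+T^{-1/2})$, we have $R^*\sim R^{\rm MAP}\sim R(\delta_{T,t'})\sim V$.*

*(ii) If $r>\nu$, every sequence of nondecreasing functions $d_n$ satisfies $\liminf R(d_n)/R^*\ge r/\nu$.*

PROOF. In both cases $T^{r-\nu}=o(V)$ and $M^{r-\nu}=O(V)$.

*Lower bound.* Fix $\eta\in(0,1)$ and $w>0$, and put $T'=T(M/T)^\eta$ and $B=(1-\eta)M$. Let $g(x)=w\varphi(x)$ for $T'\le|x|\le B$, and $g(x)=0$ otherwise. Then $\int|x|^pg=O(T'^{\,p-\nu})=o(\epsilon)$, so case (b) of Lemma 3 applies. Uniformly on $[T'+h,B-h]$, we have $g_h/\varphi\to w$ and $(y-h)/y\to1$. Hence
$$R^*\ge(1-o(1))\,\Phi(w)\,c\nu\int_{T'+h}^{B-h}y^{r-\nu-1}dy .$$
The right side is asymptotic to $\Phi(w)(1-\eta)^{r-\nu}V$ if $r>\nu$, and to $\Phi(w)(1-\eta)V$ if $r=\nu$. Letting $w\to\infty$ and $\eta\to0$ gives $\liminf R^*/V\ge1$.

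*Upper bound.* By Proposition 2, the loss of $\delta_{T,t'}$ in coordinate $i$ is at most
$$(|\xi_i|+1)^r\,\mathbb 1_{\{T<|y_i|<t'+1\}}+|\theta_i|^r\,\mathbb 1_{\{|y_i|<T+1\}}+|\theta_i|^r\,\mathbb 1_{\{|y_i|>t'\}}. \tag{6}$$
If $|\theta_i|\le T/2$, the expectation of (6) is at most
$$E\big[(|\xi|+1)^r\,\mathbb 1_{\{T/2<|\xi|<t'+1+T/2\}}\big]+T^{r-p}|\theta_i|^p=(1+o(1))V+T^{r-p}|\theta_i|^p .$$
These coordinates contribute at most $(1+o(1))V+\epsilon T^{r-p}=(1+o(1))V$ to the average risk.

The coordinates with $|\theta_i|>T/2$ form a proportion at most $2^pS(T)=O(T^{-\nu})$. For each of them we bound the expectations of the three terms in (6).

- The first is at most $E[(|\xi|+1)^r\mathbb 1_{\{|\xi|\le3M\}}]=O(V+\log T)$.
- The second is at most $(4T)^r$ if $|\theta_i|\le4T$. Otherwise it is at most $|\theta_i|^rS(|\theta_i|/2)=O(V)$.
- The third is at most $M^rS(M/\sqrt T)=O(T^{\nu/2}V)$.

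These coordinates therefore contribute $O(T^{r-\nu}+T^{-\nu/2}V)=o(V)$. This proves (i).

*Nondecreasing rules.* It suffices to consider a subsequence along which $R(d_n)=O(V)$. Fix $x\in(0,1]$, and let $k=\lfloor n\epsilon/M^p\rfloor\ge n\epsilon/(2M^p)$. The vector with $k$ entries $xM$ and all other entries zero lies in $\Theta$. By monotonicity and $P(\xi\le0)=1/2$,
$$\tfrac12\big(xM-d_n(xM)\big)_+^r\le\frac nkR(d_n)=O\big(M^r(T/M)^{\nu-p}\big)=o(M^r).$$
Using monotonicity again, $\liminf d_n(xM)/M\ge\min(x,1)$ for every $x>0$. The same holds for $-d_n(-xM)/M$. Fatou's lemma, applied to the risk at $\theta=0$, gives
$$\liminf\frac{R(d_n)}{cM^{r-\nu}}\ge\int\min(x,1)^r\Lambda(dx)=\frac r{r-\nu}.$$
Together with (i), this proves (ii). □

As an example, take Cauchy noise and the ball $\sum|\theta_i|^p\le M^p$, with $0<p<1$ and $n\ll M\ll n^{1/p}$. The minimax total squared error is asymptotic to $2nM/\pi$, and a double thresholding MAP rule attains it. Hard and soft thresholding have asymptotically at least twice this risk, even if their output is clipped to $[-M,M]$.

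We turn to the case $r<\nu$. Put
$$s=\max(r,1),\quad\gamma=\frac{r-p}{\nu-p},\quad N=\frac s\gamma,\quad Q=\binom Ns=\frac{\Gamma(N+1)}{\Gamma(s+1)\Gamma(N-s+1)},$$
$$C=\frac1{1-\gamma}\Big(\frac\nu{r-p}\Big)^\gamma,\qquad \tau=\Big(\frac{\nu}{(r-p)Q}\Big)^{1/(\nu-p)},\qquad a(x)=\big(1-(\tau/x)^{(r-p)/s}\big)_+ ,$$
with $a(0)=0$. The function $\log\Gamma(1+x)$ is strictly convex and vanishes at 0. Hence $\binom{u+v}{u}>1$ for all $u,v>0$, and in particular $Q>1$.

Define a rule $d^*$ as follows. If $r\ge1$, let $d^*(y)=a(|y|/T)\,y$. If $r<1$, let $d^*(y)$ equal $y$ with probability $a(|y|/T)$, and 0 otherwise. For $r\ge1$ and $p=0$, this is soft thresholding at $\tau T$. Shrinkage factors of a similar power form were used for Gaussian noise by ZHOU and HWANG (2005).

**PROPOSITION 4.** *Assume A4 and $p<r<\nu$. Then*
$$R^*\sim R(d^*)\sim Q^{-\gamma}C\,\epsilon T^{r-p},\qquad R^{\rm MAP}\sim C\,\epsilon T^{r-p}.$$

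PROOF. Recall that $\epsilon T^{r-p}=T^rS(T)$. Let $w^*(x)=\{a(x)/(1-a(x))\}^{s-1}$ for $x>\tau$, and $w^*(x)=0$ otherwise. Then
$$\Phi(w^*)=a^s+w^*(1-a)^s .$$
For $r>1$, this holds because $a$ satisfies the first order condition in the definition of $\Phi$. For $r\le1$, both sides equal $\mathbb 1_{\{x>\tau\}}$. It follows that
$$x^r\Phi(w^*(x))=x^ra(x)^s+\tau^{r-p}x^pw^*(x).$$
The substitution $u=(\tau/x)^{(r-p)/s}$ turns $x^p\Lambda(dx)$ on $(\tau,\infty)$ into $sQ\,u^{N-1}du$ on $(0,1)$. Euler's beta integral then gives
$$\int x^pw^*\,d\Lambda=sQ\int_0^1(1-u)^{s-1}u^{N-s}du=1,$$
$$\int x^ra^s\,d\Lambda=\tau^{r-p}sQ\int_0^1(1-u)^su^{N-s-1}du=\frac{\gamma}{1-\gamma}\tau^{r-p}.$$
Consequently,
$$\int x^r\Phi(w^*)\,d\Lambda=\tau^{r-p}+\int x^ra^s\,d\Lambda=\frac{\tau^{r-p}}{1-\gamma}=Q^{-\gamma}C. \tag{7}$$

*Lower bound for $R^*$.* Let $w\ge0$ be continuous with compact support in $(0,\infty)$, and suppose $\int x^pw\,d\Lambda<1$. Put $g(x)=w(|x|/T)\varphi(x)$. By (5), $\epsilon^{-1}\int|x|^pg\to\int x^pw\,d\Lambda$, and $g_h(xT)/\varphi(xT)\to w(x)$ for each $x>0$. Case (a) of Lemma 3 and Fatou's lemma yield
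$$\liminf\frac{R^*}{T^rS(T)}\ge\int x^r\Phi(w)\,d\Lambda. \tag{8}$$
There is a sequence of such functions $w$ increasing pointwise to $w^*$. Monotone convergence and (7) give the lower bound $Q^{-\gamma}C$.

*Upper bound for $R(d^*)$.* Both for $r\ge1$ and for $r<1$,
$$E|d^*(y)|^r=|y|^ra(|y|/T)^s,\qquad E|y-d^*(y)|^r=|y|^r\{1-a(|y|/T)\}^s\le(\tau T)^{r-p}|y|^p .$$
Apply Lemma 4 with $t=\tau T$, $h=\sqrt T$ and $H(y)=y^ra(y/T)^s$. By (5), the density of $(|\xi|+h)/T$ is asymptotic to $S(T)\nu x^{-\nu-1}$, uniformly for $x$ bounded away from 0. Hence $EH(|\xi|+h)\sim T^rS(T)\int x^ra^s\,d\Lambda$, and (7) gives the matching upper bound.

*The MAP rules.* The function
$$J(b)=b^{r-p}+\int_b^\infty x^r\Lambda(dx)=b^{r-p}+\frac\nu{\nu-r}b^{r-\nu}$$
has minimum $C$, attained at $b_0=(\nu/(r-p))^{1/(\nu-p)}$. By Proposition 2, the rule $\delta_{b_0T,\,2M}$ satisfies the hypotheses of Lemma 4 with $t=b_0T+1$, $h=\sqrt T$ and $H(y)=y^r\mathbb 1_{\{y>b_0T\}}$. Thus $R^{\rm MAP}\le(C+o(1))T^rS(T)$.

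Conversely, take any sequence of MAP rules. We may pass to a subsequence along which $\chi_L/T\to b$ and $\chi_U/T\to b'$ in $[0,\infty]$, with $\chi_L=\chi_U=\infty$ for the zero rule. Fix $x\in(0,\infty)\setminus[b,b']$. Let $\theta\in\Theta$ have $\lfloor nS(T)x^{-p}\rfloor$ entries equal to $xT$ and all others zero. Each nonzero entry is estimated by 0 with probability tending to one. The zero entries form a proportion tending to one, and we apply Proposition 2(i) and Fatou's lemma to them. This gives
$$\liminf\frac{R(\delta)}{T^rS(T)}\ge x^{r-p}+\int_b^{b'}u^r\Lambda(du).$$
If $b'<\infty$ or $b=\infty$, let $x\to\infty$, and the lower limit is infinite. If $0<b<b'=\infty$, let $x\uparrow b$, and it is at least $J(b)\ge C$. In the remaining case $b=0$, $b'=\infty$, the vector $\theta=0$ gives the bound $\int_0^\infty u^r\Lambda(du)=\infty$. □

For $r=2$, $p=1$ and $\nu=4$, which are the exponents of NEUMANN and LEUCHT (2025), we obtain
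$$R^*\sim\tfrac32(4c/15)^{1/3}\epsilon^{2/3},\qquad R^{\rm MAP}/R^*\to15^{1/3}.$$
When $r>1$, a gap remains even if the EPD prior is replaced by any other prior allowed by A1.

**COROLLARY 2.** *Assume A4 and $\max(p,1)<r<\nu$. For every sequence of penalties satisfying A1, the corresponding MAP rules satisfy*
$$\liminf R(\delta)/R^*\ge\binom{N-1}{r-1}^\gamma>1 .$$

PROOF. It suffices to consider a subsequence along which $R(\delta)=O(R^*)$, so that $R(\delta)\to0$. We claim that, for each $x>0$,
$$\min\{\delta(xT),\ xT-\delta(xT)\}=o(T). \tag{9}$$
If not, there is $\eta>0$ such that $\eta y\le\delta(y)\le(1-\eta)y$ along a further subsequence, where $y=xT$. Comparing $\mathcal F_y(\delta(y))$ with $\mathcal F_y(0)$ gives
$$\rho(\eta y)\le L(y)-L(\eta y)\le(\nu+1)\log(1/\eta).$$
For $0<z\le\eta y$, we have $L(z-\delta(z))\le\mathcal F_z(z)\le\rho(\eta y)$. So $z-\delta(z)$ is bounded by a constant on $(0,\eta y]$. The risk at $\theta=0$ then stays bounded away from zero, a contradiction.

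Now repeat the proof of (8), inserting $d=\delta$ in (4) instead of minimizing over $d$. By (9),
$$\liminf\frac{R(\delta)}{T^rS(T)}\ge\int x^r\min(1,w)\,d\Lambda .$$
Let $w$ increase to $\mathbb 1_{\{x>b\}}$, where $b^{\nu-p}=\nu/(\nu-p)$, so that $\int_b^\infty x^pd\Lambda=1$. The right side tends to $\gamma^\gamma C$. The result follows from Proposition 4, since $\gamma Q=\binom{N-1}{r-1}$. □

The asymptotic values of $R^*$ in Propositions 3 and 4 were derived from (5) alone. They therefore hold for every positive even density satisfying (5), including the symmetric stable densities of index $\nu<2$.

### 3.2 EPD noise

For EPD noise, MAP estimation loses nothing asymptotically, even in the heavy-tailed range $\bar\beta<1$. For $\bar\beta=2$, the value of $R^*$ below is the classical one of DONOHO *et al.* (1992) and DONOHO and JOHNSTONE (1994).

**PROPOSITION 5.** *Assume A4, and let $L(x)=|x|^{\bar\beta}$ with $\bar\beta>0$. Fix any $\beta\in(0,1]$ with $\beta<\bar\beta$. With $\kappa$ as in Corollary 1, put*
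$$T_0=\{\log(1/\epsilon)\}^{1/\bar\beta},\qquad\chi=T_0(1+2/\log T_0),\qquad\lambda=\kappa\chi^{\bar\beta-\beta}.$$
*Then the MAP rule with these hyperparameters satisfies $R(\delta)\sim R^*\sim\epsilon T_0^{r-p}$.*

PROOF. Since $\log S(t)\sim-t^{\bar\beta}$, we have $T\sim T_0$.

By Corollary 1, $\delta$ has threshold $\chi$ and $|y-\delta(y)|\le\min(|y|,\chi)$. Lemma 4 thus applies with $t=\chi$, $h=T_0/\log T_0$ and $H(y)=y^r\mathbb 1_{\{y>\chi\}}$. Moreover,
$$EH(|\xi|+h)\le2^rE\big[|\xi|^r\mathbb 1_{\{|\xi|>T_0+h\}}\big]=\exp\{-(T_0+h)^{\bar\beta}+O(\log T_0)\}=o(\epsilon),$$
because $(T_0+h)^{\bar\beta}-T_0^{\bar\beta}\sim\bar\beta T_0^{\bar\beta}/\log T_0$. This proves the upper bound.

For the lower bound, fix $\eta\in(0,1/2)$. Let $g$ be constant on $\{(1-2\eta)T\le|x|\le(1-\eta)T\}$ and zero elsewhere, with total mass $G=(1-\eta)S(T)$. Case (a) of Lemma 3 applies. On the support of $g$,
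$$g/\varphi\le\exp\big\{-\big(1-(1-\eta)^{\bar\beta}+o(1)\big)T^{\bar\beta}\big\}\to0 .$$
Also, with $h=\sqrt T$, we have $g_h=g$ on all but a vanishing fraction of this support. Since $\Phi(w)\sim w$ at 0,
$$R^*\ge(1-o(1))(1-\eta)(1-2\eta)^r\,T^rS(T).$$
Letting $\eta\to0$ completes the proof. □

All the upper bounds in this section use only the marginal law of each $\xi_i$. They remain valid under arbitrary dependence between the noise coefficients, such as that in the autoregressive Cauchy example of ALP. Independence is used only in the lower bounds.
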